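# Krasnoselskii–Mann Iterations for Two Nonexpansive Mappings in Real Hilbert Spaces: The Weights That Give Weak Convergence in Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_{n+1}=\alpha_nx_n+\beta_nT_1x_n+\gamma_nT_2x_n+e_n$, with convex weights and summable errors, for two nonexpansive mappings with a common fixed point in a real Hilbert space. We determine exactly which weight sequences, taken in any order, give weak convergence to a common fixed point for every such pair. The criterion combines three divergent series with a summability condition, and it allows $\alpha_n$ to vanish. It corrects and sharpens a theorem of Moradi and Mohitazar, which is false as stated, even for weights converging to $(0,\frac12,\frac12)$. For weights in a prescribed order, we characterize strong convergence on the class of pairs satisfying a regularity condition of Senter–Dotson type.

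**Keywords:** Common fixed point, Hilbert space, Krasnoselskii–Mann iteration, nonexpansive mapping, rearrangement.

## 1 Introduction and preliminaries

Throughout, $H$ is a real Hilbert space. A mapping $T$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ on its domain, and $F(T)$ denotes its fixed point set. When $F(T)\neq\emptyset$, the Krasnoselskii–Mann iteration [12, 13]
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n,\qquad \alpha_n\in[0,1],$$
converges weakly to a fixed point provided $\sum\alpha_n(1-\alpha_n)=\infty$; see Groetsch [8] and Reich [17]. Kanzow and Shehu [10] allowed summable perturbations of both the iterates and the weights.

We consider nonexpansive mappings $T_1,T_2:H\to H$, always with $F=F(T_1)\cap F(T_2)\ne\emptyset$, and the iteration
$$x_{n+1}=\alpha_nx_n+\beta_nT_1x_n+\gamma_nT_2x_n+e_n,\qquad n\ge1. \tag{1}$$
The *weights* $w_n=(\alpha_n,\beta_n,\gamma_n)$ are nonnegative with sum $1$, and $\sum\|e_n\|<\infty$. Self-mappings of a closed convex set $C$ are included: replace $T_i$ by $T_iP_C$, where $P_C$ is the metric projection.

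Several related results are known for averaged steps. Aharoni and Censor [1] proved convergence of block-iterative projections in Euclidean space when each set has a divergent sum of weights and the relaxations stay away from $0$ and $2$. Hilbert space results for controls with bounded gaps can be found in [2, 4]. Dye and Reich [6] proved weak convergence of unrestricted products of two nonexpansive mappings that have a common fixed point and satisfy their condition (W), as averaged mappings do. For (1) with no lower bound on the weights, Moradi and Mohitazar asserted the following.

**Statement 1.1** ([14, Theorem 2.1]). Let $\alpha_n,\beta_n,\gamma_n,\lambda_n\ge0$ have sum $1$. Suppose that $\sum\lambda_n<\infty$, that $\{r_n\}$ is bounded, and that
$$\sum\alpha_n\beta_n=\sum\alpha_n\gamma_n=\infty. \tag{2}$$
Then the iteration $x_{n+1}=\alpha_nx_n+\beta_nT_1x_n+\gamma_nT_2x_n+\lambda_nr_n$ converges weakly to a point of $F$.

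These iterates are bounded, since $\|x_{n+1}-z\|\le\|x_n-z\|+\lambda_n\|r_n-z\|$ for $z\in F$. They therefore satisfy (1) with first weight $\alpha_n+\lambda_n$ and $e_n=\lambda_n(r_n-x_n)$. The proof in [14] infers that two residuals tend to zero, whereas its estimates only show that their lower limits vanish. The statement itself fails.

**Example 1.2.** On $\mathbb R$, let $T_1x=|x|$, $T_2x=-|x|$ and $\lambda_n=0$. Repeat the weights
$$(\tfrac12,\tfrac12,0),\quad(0,0,1),\quad(\tfrac12,0,\tfrac12),\quad(0,1,0).$$
Then (2) holds and $F=\{0\}$, but the orbit of $1$ is $1,1,-1,-1,1,\dots$ Since $|x-T_1x|+|x-T_2x|=2|x|$, this also contradicts the strong convergence statement [14, Theorem 3.1].

Like the classical condition for one mapping, (2) does not depend on the order of the weights. Our aim is to find the weakest correct hypothesis with this property. We need the following standard facts.

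**Lemma 1.3.**

(a) [3] If $T:H\to H$ is nonexpansive, $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$, then $Ty=y$.

(b) [15] Suppose that $\lim\|y_n-z\|$ exists for every $z$ in a nonempty set that contains all weak cluster points of $\{y_n\}$. Then $\{y_n\}$ converges weakly.

(c) (Kirszbraun–Valentine [20]) A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.

(d) [19] If $p_n,q_n\ge0$, $p_{n+1}\le p_n+q_n$ and $\sum q_n<\infty$, then $\lim p_n$ exists.

For a sequence generated by (1), put
$$a_n=x_n-T_1x_n,\quad b_n=x_n-T_2x_n,\quad d_n=a_n-b_n,$$
$$s_n=\beta_na_n+\gamma_nb_n,\qquad \mu_n=\min\{\|a_n\|,\|b_n\|\}.$$
Thus $x_{n+1}=x_n-s_n+e_n$. The variance of the points $0,a_n,b_n$ with weights $w_n$ has the two expressions
$$\begin{aligned}E_n&=\alpha_n\beta_n\|a_n\|^2+\alpha_n\gamma_n\|b_n\|^2+\beta_n\gamma_n\|d_n\|^2\\&=\alpha_n\|s_n\|^2+\beta_n\|a_n-s_n\|^2+\gamma_n\|b_n-s_n\|^2.\end{aligned} \tag{3}$$

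**Lemma 1.4.**

(a) For $z\in F$ we have $\|x_{n+1}-z\|\le\|x_n-z\|+\|e_n\|$, and $\lim\|x_n-z\|$ exists. In particular, $\{x_n\}$, $\{a_n\}$ and $\{b_n\}$ are bounded.

(b) $\sum E_n<\infty$.

(c) $\|a_{n+1}\|\le\|a_n\|+2\gamma_n\|b_n\|+2\|e_n\|$, and symmetrically for $b_{n+1}$. Also $|\mu_{n+1}-\mu_n|\le2\|x_{n+1}-x_n\|$.

**Proof.** For $z\in F$,
$$\|x_n-s_n-z\|^2=\alpha_n\|x_n-z\|^2+\beta_n\|T_1x_n-z\|^2+\gamma_n\|T_2x_n-z\|^2-E_n\le\|x_n-z\|^2-E_n.$$
This gives (a). It also gives $E_n\le\|x_n-z\|^2-\|x_{n+1}-z\|^2+O(\|e_n\|)$, and hence (b).

For (c), let $y=x_n-\beta_na_n$. Then
$$\|y-T_1y\|\le\|y-T_1x_n\|+\|x_n-y\|=\|a_n\|.$$
Now use $x_{n+1}=y-\gamma_nb_n+e_n$ and the fact that $I-T_i$ is $2$-Lipschitz. The latter fact also gives the estimate for $\mu_n$. □

We write $[s]_+=\max\{s,0\}$.

**Lemma 1.5.** Let $p_n,q_n\in[0,1]$, and suppose that $\sum[p_n-Kq_n]_+=\infty$ for every $K>0$. Then some $\mathcal A\subset\mathbb N$ satisfies $\sum_{\mathcal A}p_n=\infty$ and $\sum_{\mathcal A}q_n<\infty$.

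**Proof.** For every $j$, the sum of $p_n$ over $\{n:p_n>2^jq_n\}$ diverges. Choose pairwise disjoint finite subsets $\mathcal A_j$ of these sets with $1\le\sum_{\mathcal A_j}p_n\le2$. Then $\sum_{\mathcal A_j}q_n\le2^{1-j}$, so their union has the required properties. □

Section 2 characterizes the weights that give weak convergence in every order. For a single prescribed order, we settle weak convergence for several classes of weights, but not for all weights. Section 3 gives a complete criterion, in any prescribed order, for strong convergence on regular pairs. Section 4 treats resolvents and projections.

## 2 Weak Convergence

Our main result is the following.

**Theorem 2.1.** For a sequence of weights $w_n=(\alpha_n,\beta_n,\gamma_n)$, the following are equivalent.

**(i)** For every permutation $\pi$ of $\mathbb N$, the iteration (1) with weights $w_{\pi(n)}$ converges weakly to a point of $F$. This holds for every $H$, every nonexpansive pair with $F\neq\emptyset$, every $x_1$ and all summable errors.

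**(ii)** Assertion (i) holds for separable $H$ and $e_n=0$.

**(iii)** The weights satisfy
$$\sum\alpha_n(1-\alpha_n)=\sum\beta_n(1-\beta_n)=\sum\gamma_n(1-\gamma_n)=\infty, \tag{D}$$
and there is $K>0$ for which at least one of the following holds:
$$\sum[\gamma_n-K\alpha_n\beta_n]_+<\infty; \tag{C1}$$
$$\sum[\beta_n-K\alpha_n\gamma_n]_+<\infty; \tag{C2}$$
$$\sum[(\gamma_n-t)^2-K\alpha_n]_+<\infty\quad\text{for some }t\in(0,1). \tag{C3}$$

Condition (D) says that at least two of the series $\sum\alpha_n\beta_n$, $\sum\alpha_n\gamma_n$, $\sum\beta_n\gamma_n$ diverge, so it is weaker than (2). Summable changes of the weights do not affect (iii), so it can be checked directly on the coefficients of Statement 1.1. By the theorem, every correct sufficient condition on the weights that is independent of their order implies (iii).

We first show that it is enough for the steps to tend to zero. As in the product theorem of [6], the argument relies on there being only two mappings.

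**Proposition 2.2.** If $\sum\beta_n=\sum\gamma_n=\infty$ and $s_n\to0$, then the sequence (1) converges weakly to a point of $F$.

**Proof.** We have $x_{n+1}-x_n\to0$. The second expression in (3) and Lemma 1.4(b) give, for every $\varepsilon>0$,
$$\sum_{\|a_n\|\ge\varepsilon}\beta_n<\infty,\qquad\sum_{\|b_n\|\ge\varepsilon}\gamma_n<\infty. \tag{4}$$
Hence $\liminf\|a_n\|=\liminf\|b_n\|=0$, and $\sum_{\mu_n\ge\varepsilon}\|x_{n+1}-x_n\|<\infty$.

For large $n$, let $p\le n$ be the last index with $\mu_p<\varepsilon$. Then $p\to\infty$ as $n\to\infty$, and
$$\mu_n\le\varepsilon+2\|x_{p+1}-x_p\|+2\sum_{p<j<n}\|x_{j+1}-x_j\|=\varepsilon+o(1).$$
Thus $\mu_n\to0$.

Let $x_{n_k}\rightharpoonup y$. By Lemma 1.3(b), it suffices to show that $y\in F$. Passing to a subsequence and using symmetry, we may assume that $a_{n_k}\to0$, so that $T_1y=y$. If $\liminf\|b_{n_k}\|=0$, then also $T_2y=y$.

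Otherwise, fix $0<\varepsilon<\liminf\|b_{n_k}\|$. For large $k$, let $q\geq n_k$ be the largest index such that $\|b_n\|\ge\varepsilon$ for all $n_k\le n\le q$. It is finite because $\liminf\|b_n\|=0$. As $k\to\infty$, we have $\|b_q\|\to\varepsilon$, since $\|b_{q+1}\|<\varepsilon$ and $b_{q+1}-b_q\to0$. Moreover, $a_q\to0$ since $\mu_q\to0$, and $\sum_{n=n_k}^q\gamma_n\to0$ by (4).

A diagonal choice with $\varepsilon\downarrow0$ now gives, along a subsequence, indices $q_k\ge n_k$ such that
$$a_{q_k}\to0,\quad b_{q_k}\to0,\quad\sum_{n=n_k}^{q_k}\gamma_n\to0,\quad x_{q_k}\rightharpoonup z.$$
Then $z\in F$. Since $T_1y=y$,
$$\|x_{n+1}-y\|\le\|x_n-y\|+\gamma_n\|b_n\|+\|e_n\|,$$
and so $\|x_{q_k}-y\|\le\|x_{n_k}-y\|+o(1)$. Put $L=\lim\|x_n-z\|$. Expanding both squared distances around $z$ and passing to the limit gives
$$L^2+\|y-z\|^2\le L^2-\|y-z\|^2.$$
Therefore $y=z\in F$. □

### Proof of Theorem 2.1: (iii) implies (i)

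Condition (iii) is invariant under permutations, so we may take $\pi$ to be the identity. By (D) and Proposition 2.2, it suffices to prove that $s_n\to0$.

*Case (C1).* Here $\sum\gamma_n\|a_n\|^2<\infty$, by (3) and Lemma 1.4. Also $\limsup\gamma_n<1$, because $\gamma_n\le K(1-\gamma_n)+o(1)$. The inequality
$$\gamma_n(1-\gamma_n)\|b_n\|^2\le2E_n+2\gamma_n\|a_n\|^2$$
then gives $\sum\gamma_n\|b_n\|^2<\infty$. Squaring the first estimate of Lemma 1.4(c), we obtain
$$\|a_{n+1}\|^2\le\|a_n\|^2+2\gamma_n\|a_n\|^2+6\gamma_n\|b_n\|^2+O(\|e_n\|).$$
Hence $\lim\|a_n\|$ exists. Conditions (C1) and (D) force $\sum\alpha_n\beta_n=\infty$, so this limit is zero. Since also $\gamma_nb_n\to0$, we get $s_n\to0$.

*Case (C2)* is symmetric.

*Case (C3).* The terms in (C3) tend to zero. Hence there is $\rho\in(0,\frac12)$ such that, after discarding finitely many indices, $\alpha_n<\rho$ implies $\beta_n\gamma_n\ge\rho$. Call $n$ *damped* if $\alpha_n\ge\rho$, and *undamped* otherwise. By (3),
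$$s_n\to0\ \text{ along damped indices},\qquad\sum_{n\text{ undamped}}\|d_n\|^2<\infty. \tag{5}$$
Let $S=(1-t)T_1+tT_2$ and $c_n=x_n-Sx_n=(1-t)a_n+tb_n$. Then
$$x_{n+1}-Sx_n=\alpha_na_n+(\gamma_n-t)d_n+e_n. \tag{6}$$

Fix $\varepsilon>0$ and put $G=\{n:\mu_n\ge\varepsilon\}$. Since $E_n\ge\alpha_n(1-\alpha_n)\mu_n^2$, we have $\sum_G\alpha_n(1-\alpha_n)<\infty$. By (D), the complement of $G$ is infinite.

Over the damped indices of $G$, the numbers $1-\alpha_n$ are summable. So are the numbers $\|x_{n+1}-x_n\|$, and we have $\|c_{n+1}\|\le\|c_n\|+2\|x_{n+1}-x_n\|$.

Over the undamped indices of $G$, the numbers $\alpha_n$ are summable, and by (C3) so are the numbers $(\gamma_n-t)^2$. By (5), (6) and the Cauchy–Schwarz inequality, $\|x_{n+1}-Sx_n\|$ is summable over these indices. Here we use
$$\|c_{n+1}\|\le\|Sx_n-S^2x_n\|+2\|x_{n+1}-Sx_n\|\le\|c_n\|+2\|x_{n+1}-Sx_n\|.$$
Together, these estimates show that
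$$\sum_{n\in G}\big[\|c_{n+1}\|-\|c_n\|\big]_+<\infty. \tag{7}$$

Along undamped indices, $\|a_n\|$, $\|b_n\|$ and $\|c_n\|$ differ by at most $\|d_n\|=o(1)$. With (5), this gives $\|s_p\|\le\varepsilon+o(1)$ for $p\notin G$.

Now let $n\in G$ be large and undamped. Let $p<n$ be the last index outside $G$, and let $q$ be the first undamped index in $(p,n]$. Then $p\to\infty$ with $n$, and $\mu_{p+1}\le3\varepsilon+o(1)$ by Lemma 1.4(c). The indices strictly between $p$ and $q$ are damped and lie in $G$, so $\mu_q\le3\varepsilon+o(1)$. By (7),
$$\|s_n\|\le\|c_n\|+o(1)\le\|c_q\|+o(1)\le3\varepsilon+o(1).$$
Thus $\limsup\|s_n\|\le3\varepsilon$ for every $\varepsilon>0$. □

### Proof of Theorem 2.1: the remaining implications

Clearly (i) implies (ii). We show that (ii) fails whenever (iii) fails.

Suppose first that (D) fails. Let $R$ be the rotation of $\mathbb R^2$ through a right angle. For $(T_1,T_2)=(R,R)$, $(R,I)$ or $(I,R)$, we have $F=\{0\}$, and the exact iteration satisfies
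$$\|x_{n+1}\|^2=\big(1-2\omega_n(1-\omega_n)\big)\|x_n\|^2$$
with $\omega_n=\alpha_n$, $\beta_n$ or $\gamma_n$, respectively. For one of these pairs the infinite product is positive. Thus (D) is necessary in every fixed order.

Suppose from now on that (C1), (C2) and (C3) fail for all $K$ and $t$. We construct a pair and a permutation with a weakly divergent exact orbit.

The idea is as follows. A unit of mass passes through a chain of reservoirs and leaves as a wide, flat vector, which both mappings almost fix. Any weight can be used at that moment with little effect. Many small rotations then concentrate the vector on one coordinate, from which the mass returns to the first reservoir.

Three ingredients come from earlier work. Extending a mapping from prescribed values is the method of Genel and Lindenstrauss [7]. Moving a vector by small steps at quadratic cost is the mechanism of [9, 11, 16]. The estimate in Step 2 is an instance of the Crandall–Tartar principle [5] for order-preserving maps that conserve mass.

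**Step 1. Two sets of indices.** Since (C3) fails, $\liminf\alpha_n=0$. Hence $\{w_n\}$ has a cluster point $(0,1-t,t)$ with $t\in[0,1]$.

Exchanging the roles of the two mappings exchanges (C1) and (C2). It also preserves (C3), with different constants, because $(\beta_n-(1-s))^2\le2(\gamma_n-s)^2+2\alpha_n$ for every $s$. We may therefore assume $t<1$. Choose an infinite set $\mathcal P$ with
$$\sum_{n\in\mathcal P}\|w_n-(0,1-t,t)\|_1<\infty.$$

We claim that there is a set $\mathcal A$, on which $\gamma_n+t>0$, such that
$$\sum_{n\in\mathcal A}\frac{(\gamma_n-t)^2}{\gamma_n+t}=\infty \tag{8}$$
and one of the following holds:

- **Case I:** $\sum_{\mathcal A}\alpha_n<\infty$.
- **Case II:** $t=0$ and $\sum_{\mathcal A}\beta_n<\infty$.

If $t>0$, Lemma 1.5 and the failure of (C3) give Case I.

If $t=0$, the failure of (C1) gives a set on which $\gamma_n>0$, $\sum\gamma_n=\infty$ and $\sum\alpha_n\beta_n<\infty$. If $\gamma_n\to1$ along a subsequence of this set, a sufficiently sparse subsequence gives Case I. Otherwise $\alpha_n+\beta_n$ is eventually bounded away from zero on the set, so $\min\{\alpha_n,\beta_n\}$ is summable there. Split the set according to whether $\alpha_n\le\beta_n$. One part has $\sum\gamma_n=\infty$, and it gives Case I or Case II. This proves the claim.

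The terms of (8) with $n\in\mathcal P$ are summable, so we may assume $\mathcal A\cap\mathcal P=\emptyset$. Define
$$w_n'=\begin{cases}(0,1-t,t),&n\in\mathcal P,\\(0,1-\gamma_n,\gamma_n),&n\in\mathcal A,\text{ Case I},\\(1-\gamma_n,0,\gamma_n),&n\in\mathcal A,\text{ Case II}.\end{cases}$$
After deleting finitely many indices from both sets, we have
$$\sum_{n\in\mathcal P\cup\mathcal A}\|w_n-w_n'\|_1<\tfrac1{100}. \tag{9}$$

**Step 2. The reservoirs.** Let $2\le M_1\le M_2\le\cdots$ be integers, to be chosen in Step 4, and put $v_k=1/M_k$. Consider finitely supported sequences $u=(u_r)_{r\ge1}$ with entries in $\{0,1\}$ and $m=(m_k)_{k\ge0}$ with entries in $[0,1]$. We call $m_k$ the content of reservoir $k$. Define
$$f_0=\sum_ru_r,\qquad f_k=\min\{m_{k-1},v_k\}\quad(k\ge1),$$
$$z_k=m_k-f_{k+1}+f_k,\qquad m_k^+=\min\{z_k,1\},\qquad o_k=[z_k-1]_+. \tag{10}$$
Thus $f_k$ is the inflow of reservoir $k$ and $o_k$ is its overflow. For real $a,b,c$,
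$$|\min\{a,c\}-\min\{b,c\}|+\big|[a-c]_+-[b-c]_+\big|=|a-b|.$$
Applying this twice, we obtain for two inputs $(u,m)$ and $(\tilde u,\tilde m)$
$$\|m^+-\tilde m^+\|_1+\|o-\tilde o\|_1=\|z-\tilde z\|_1\le\|m-\tilde m\|_1+\|u-\tilde u\|_1. \tag{11}$$

Let $Q=\bigoplus_{k\ge0}L^2[0,1]$ and $q(m)=(\mathbf 1_{[0,m_k]})_k$. Then
$$\|q(m)-q(\tilde m)\|^2=\|m-\tilde m\|_1,\qquad\|u-\tilde u\|_2^2=\|u-\tilde u\|_1.$$
Since $(\sqrt a-\sqrt b)^2\le|a-b|$ for $a,b\ge0$, inequality (11) shows that
$$\Phi(u,q(m))=\big((\sqrt{o_r})_{r\ge1},\,q(m^+)\big)$$
is nonexpansive. It fixes $0$. Extend it to $\ell^2\oplus Q$ by Lemma 1.3(c).

**Step 3. The mappings.** For integers $\nu_r\ge1$, also chosen in Step 4, put
$$N_r=(\nu_r+1)M_r+M_{r+1},\qquad H=Q\oplus\bigoplus_{r\ge1}\mathbb R^{N_r}.$$
We call $\mathbb R^{N_r}$ *line $r$*. It consists of consecutive blocks $0,1,\dots,\nu_r$, each of $M_r$ coordinates, followed by $M_{r+1}$ further coordinates.

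Define $\Psi:H\to H$ as follows. Given $x$, let $q$ be its $Q$-component and let $u\in\ell^2$ list the last coordinates of its lines. Write $\Phi(u,q)=(y,q')$. Replace $q$ by $q'$, shift each line forward by one place, dropping its last coordinate, and put $y_r$ in the first place of line $r$. Then $\Psi$ is nonexpansive and $\Psi0=0$. Moreover, $\Psi$ is affine on each set of points having the same $(u,q)$.

For points to which (10) applies, let $\Psi_j$ be given by the same formulas with $v_k$ replaced by $0$ for $k>j$. If $m_k=0$ for all $k>j$, this replacement changes $z$ by at most $2v_{j+1}$ in $\ell^1$. Hence at such points
$$\|\Psi x-\Psi_jx\|\le\sqrt{2v_{j+1}}. \tag{12}$$

In $\mathbb R^{M_r}$, let $g_r=M_r^{-1/2}(1,\dots,1)$ and $h_r=(0,\dots,0,1)$, and let $\theta_r\in(0,\pi/2)$ be the angle between them. Let $J_r$ be the skew-symmetric matrix of norm one that generates rotations in their plane, with $\exp(\theta_rJ_r)g_r=h_r$.

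Let $B$ act as $\delta_{r,i}J_r$ on block $i\ge1$ of line $r$, and as zero on $Q$ and on all other coordinates. The numbers $\delta_{r,i}\in[-1,1]$ are chosen in Step 4. The operator $B$ is bounded and skew-adjoint. Define
$$T_1=\Psi\circ\exp(-tB),\qquad T_2=\begin{cases}\Psi\circ\exp((1-t)B)&\text{in Case I},\\ \exp(B)&\text{in Case II}.\end{cases}$$
Both mappings are nonexpansive and fix $0$.

For $w=(\alpha,\beta,\gamma)$, write $W(w)=\alpha I+\beta T_1+\gamma T_2$. For real $\varphi$ and $\gamma\in[0,1]$, the bound $|e^{\mathrm is}-1-\mathrm is|\le s^2/2$ gives
$$\big|(1-\gamma)e^{-\mathrm i\gamma\varphi}+\gamma e^{\mathrm i(1-\gamma)\varphi}-1\big|\le\tfrac12\gamma(1-\gamma)\varphi^2.$$
Applying this in each rotation plane of $B$, we obtain
$$\big\|(1-\gamma)\exp(-tB)x+\gamma\exp((1-t)B)x-\exp((\gamma-t)B)x\big\|\le\tfrac\gamma2\|B^2x\|.$$
These rotations do not change $(u,q)$. The affinity of $\Psi$ noted above therefore yields
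$$\|W(w_n')x-\Psi x\|\le\tfrac t2\|B^2x\|\qquad(n\in\mathcal P), \tag{13}$$
$$\big\|W(w_n')x-\Psi\big(\exp((\gamma_n-t)B)x\big)\big\|\le\tfrac{\gamma_n}2\|B^2x\|\qquad(n\in\mathcal A,\text{ Case I}). \tag{14}$$
In Case II, (14) holds with $\Psi$ omitted.

**Step 4. A model orbit and the permutation.** We construct points $\xi_1,\xi_2,\dots$ in rounds. Each move $\xi_j\to\xi_{j+1}$ is assigned an index $\pi(j)$ that has not been used before.

Put $\varepsilon_r=2^{-r}/100$ and $N_0=0$. Choose $M_1$ with $2\sqrt{v_1}\le\varepsilon_1$. Just before round $r$, choose $M_{r+1}\ge M_r$ so large that
$$2\sqrt{v_{r+1}}\le\varepsilon_{r+1},\qquad(N_{r-1}+M_r+r)\sqrt{2v_{r+1}}\le\varepsilon_r. \tag{15}$$
The earlier rounds do not depend on this choice.

Round $r$ starts with all lines zero, reservoirs $0$ and $r$ of content $1$, and all other reservoirs empty. It has three parts.

*(a) Spreading.* Apply $\Psi_r$ exactly $M_r+r-1$ times, using indices from $\mathcal P$.

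For $1\le k\le r$, the inflow $f_k$ equals $v_k$ in moves $k,\dots,k+M_k-1$ of this part, and is zero in the others. This is clear for $k=1$. If it holds for some $k<r$, then just before move $k+j$, where $1\le j\le M_{k+1}$, reservoir $k$ contains
$$\min\{jv_k,1\}-(j-1)v_{k+1}\ge v_{k+1}.$$
After these moves it is empty. This proves the assertion for $k+1$.

The reservoirs below $r$ never overflow, because their total content is at most $1$. Reservoir $r$ is full and has no outflow, so $o_r=f_r$. At the end, reservoir $r$ is the only nonempty one, block $0$ of line $r$ holds $g_r$, and all other line coordinates vanish. We call these $M_r$ entries the *packet*.

*(b) One arbitrary weight.* Use the least index of $\mathbb N$ not yet used, and leave the model point unchanged.

*(c) Concentrating.* By (8), we can choose $\nu_r$ and distinct unused indices $n_1,\dots,n_{\nu_r}\in\mathcal A$ such that
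$$\Sigma_r:=\sum_i\frac{(\gamma_{n_i}-t)^2}{\gamma_{n_i}+t}\ge\frac{3M_r}{\varepsilon_r}.$$
Set
$$\delta_{r,i}=\frac{\theta_r}{\Sigma_r}\cdot\frac{\gamma_{n_i}-t}{\gamma_{n_i}+t}.$$
Then $|\delta_{r,i}|\le1$. Since $\theta_r^2<3$,
$$\sum_i(\gamma_{n_i}-t)\delta_{r,i}=\theta_r,\qquad M_r\sum_i(\gamma_{n_i}+t)\delta_{r,i}^2=\frac{M_r\theta_r^2}{\Sigma_r}\le\varepsilon_r. \tag{16}$$

Shift the packet by repeated applications of $\Psi_{r+1}$, using indices from $\mathcal P$. Whenever the packet occupies exactly a block $i\ge1$, replace the next shift by the following:

- In Case I, apply $\Psi_{r+1}\circ\exp((\gamma_{n_i}-t)B)$, using the index $n_i$.
- In Case II, apply $\exp(\gamma_{n_i}B)$, using $n_i$, and then $\Psi_{r+1}$, using an index from $\mathcal P$.

By (16), these rotations turn the packet into $\exp(\theta_rJ_r)g_r=h_r$. During the first $M_{r+1}$ shifts, the content of reservoir $r$ passes to reservoir $r+1$ without overflow, and then stays there.

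After $N_r-M_r\ge M_{r+1}$ shifts, the only nonzero line coordinate is the last coordinate of line $r$, and it equals $1$. One more application of $\Psi_{r+1}$, with an index from $\mathcal P$, empties the line and fills reservoir $0$. This is the starting point of round $r+1$.

Part (b) ensures that $\pi$ is a permutation of $\mathbb N$. Formula (10) applies at every model point, and $\|\xi_j\|=\sqrt2$ for all $j$.

**Step 5. The exact orbit.** We estimate
$$\Delta=\sum_j\|W(w_{\pi(j)})\xi_j-\xi_{j+1}\|.$$
There are four contributions.

1. In part (b) of round $r$ we have $B\xi_j=0$, so each $T_i\xi_j$ is $\Psi\xi_j$ or $\xi_j$. The error is at most $\|\Psi\xi_j-\xi_j\|=\sqrt{2v_r+2v_{r+1}}\le\varepsilon_r$.
2. In parts (a) and (c), replacing $w_n$ by $w_n'$ costs at most $\sqrt2/100$ in total, by (9).
3. The map $\Psi_r$ is used at most $N_{r-1}+M_r+r$ times altogether. By (12) and (15), using it in place of $\Psi$ costs at most $\varepsilon_r$.
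4. The errors (13) and (14) vanish in part (a). In part (c), $\|B^2\xi_j\|$ is at most the sum of $\delta_{r,i}^2$ over the blocks $i\ge1$ met by the packet. Each block is met at fewer than $2M_r$ positions. By (16), these errors add up in round $r$ to at most $\sum_i(\frac12\gamma_{n_i}+M_rt)\delta_{r,i}^2\le\varepsilon_r$.

Consequently $\Delta\le\sqrt2/100+3\sum\varepsilon_r<1/20$.

Let $x_1=\xi_1$ and $x_{j+1}=W(w_{\pi(j)})x_j$. Each $W(w)$ is nonexpansive, so $\|x_j-\xi_j\|<1/20$ for all $j$. Let $\zeta\in H$ be the unit vector given by the constant function $1$ in reservoir $0$. Then $\langle\xi_j,\zeta\rangle$ equals $1$ at the start of every round and $0$ in every part (b). Hence $\{x_j\}$ does not converge weakly, and (ii) fails. □

For some classes of weights, we also obtain an exact criterion in the given order.

**Corollary 2.3.** Suppose that the weights satisfy one of the following:

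(a) one of (C1)–(C3), for some $K>0$;

(b) $\gamma_n=t_n(1-\alpha_n)$, where $t_n\in[0,1]$ and $\sum|t_{n+1}-t_n|<\infty$.

Then (1), in the given order, converges weakly to a point of $F$ for all pairs, starting points and summable errors if and only if (D) holds. In particular, if $\liminf\alpha_n>0$, the exact condition is $\sum\beta_n=\sum\gamma_n=\infty$.

**Proof.** The necessity of (D) and case (a) were proved above. If $\liminf\alpha_n>0$, then (C3) holds and (D) reduces to the stated condition.

For (b), put $S_n=(1-t_n)T_1+t_nT_2$ and $c_n=x_n-S_nx_n$, so that $s_n=(1-\alpha_n)c_n$. The argument of Lemma 1.4(c), applied to $S_n$, gives
$$\|c_{n+1}\|\le\|c_n\|+2\|e_n\|+|t_{n+1}-t_n|\,\|d_{n+1}\|.$$
Hence $\lim\|c_n\|$ exists. By convexity, $E_n\ge\alpha_n(1-\alpha_n)\|c_n\|^2$, so (D) makes the limit zero. Now apply Proposition 2.2. □

Taking $T_1=T_2$ and $\beta_n=\gamma_n$ recovers the one-mapping theorem with summable errors in [10].

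**Example 2.4.** For $p>0$, let
$$\alpha_n=\frac1{8n},\qquad\gamma_n=\frac12+\frac1{8n^p},\qquad\beta_n=1-\alpha_n-\gamma_n.$$
These weights are positive, satisfy (2), and converge to $(0,\frac12,\frac12)$. In the displayed order they give weak convergence for every $p$, by Corollary 2.3(b).

Conditions (C1) and (C2) fail, and (C3) holds exactly when $p\ge\frac12$. So the weights give weak convergence in every order exactly when $p\ge\frac12$. For $p<\frac12$, a rearrangement contradicts Statement 1.1, although the rearranged weights still converge to $(0,\frac12,\frac12)$.

## 3 Strong Convergence

Call a pair $(T_1,T_2)$ *regular* if every bounded sequence $\{y_n\}$ with $\|y_n-T_1y_n\|+\|y_n-T_2y_n\|\to0$ satisfies $d(y_n,F)\to0$. Every pair in finite dimension is regular, by compactness. So is every pair satisfying the condition of Senter–Dotson type [18] used in [14]:
$$f(d(y,F))\le\|y-T_1y\|+\|y-T_2y\|,$$
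where $f\ge0$ is nondecreasing and vanishes only at $0$. Regularity on a closed convex set $C$ passes to the extensions $T_iP_C$, because
$$\|y-T_iP_Cy\|^2\ge\|y-P_Cy\|^2+\|P_Cy-T_iP_Cy\|^2.$$

Put
$$\ell_n(0)=\alpha_n,\qquad\ell_n(1)=\alpha_n+\beta_n,\qquad\ell_n(2)=\alpha_n+\gamma_n.$$
A *path* is a sequence $\tau_n\in\{0,1,2\}$ such that $\tau_{n+1}=\tau_n$ whenever $\ell_n(\tau_n)>\frac12$.

**Theorem 3.1.** For weights in a prescribed order, the following are equivalent.

**(i)** For every $H$, every regular nonexpansive pair, every $x_1$ and all summable errors, the sequence (1) converges strongly to a point of $F$.

**(ii)** Every path satisfies $\sum\ell_n(\tau_n)\big(1-\ell_n(\tau_n)\big)=\infty$.

**Proof.** We abbreviate $\ell_n(\tau_n)$ to $\ell_n$.

*(ii) implies (i).* Suppose that $\max\{\|a_n\|,\|b_n\|\}\ge4\varepsilon>0$ for all $n\ge n_0$. Let $\Lambda$ bound all $\|a_n\|$ and $\|b_n\|$. Increase $n_0$ so that
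$$\sum_{n\ge n_0}\big(4\Lambda\varepsilon^{-2}E_n+2\|e_n\|\big)\le\varepsilon. \tag{17}$$

Define $\tau_n$ recursively for $n\ge n_0$. Call $n$ *free* if $n=n_0$ or $\ell_{n-1}\le\frac12$. At a free index, put $\tau_n=1$ if $\|a_n\|\le2\varepsilon$, put $\tau_n=2$ if $\|b_n\|\le2\varepsilon$, and put $\tau_n=0$ otherwise. At all other indices, put $\tau_n=\tau_{n-1}$. We claim that
$$\tau_n=1\Rightarrow\|a_n\|\le3\varepsilon,\qquad\tau_n=2\Rightarrow\|b_n\|\le3\varepsilon,\qquad\tau_n=0\Rightarrow\mu_n\ge\varepsilon. \tag{18}$$

Whenever (18) holds at $n$, (3) gives
$$E_n\ge\varepsilon^2\ell_n(1-\ell_n). \tag{19}$$
Indeed, for $\tau_n=1$ we have $\|b_n\|\ge4\varepsilon$ and $\|d_n\|\ge\varepsilon$. The case $\tau_n=2$ is symmetric, and $\tau_n=0$ is immediate.

If in addition $n+1$ is not free, then $1-\ell_n\le2E_n/\varepsilon^2$. By Lemma 1.4(c), the relevant quantity in (18) then moves in the unfavourable direction by at most $2\Lambda(1-\ell_n)+2\|e_n\|$. At free indices, (18) holds with a margin of $\varepsilon$. So (17) proves (18) by induction.

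Put $\tau_n=\tau_{n_0}$ for $n<n_0$. By (19), the resulting path has a finite sum, contrary to (ii). Hence $\liminf\max\{\|a_n\|,\|b_n\|\}=0$, and regularity gives $\liminf d(x_n,F)=0$. By Lemma 1.4(a),
$$\|x_k-x_n\|\le2d(x_n,F)+\sum_{j\ge n}\|e_j\|\qquad(k\ge n).$$
So $\{x_n\}$ is a Cauchy sequence, and its limit lies in the closed set $F$.

*(i) implies (ii).* Suppose that some path has a finite sum. Put
$$j(n)=1+\#\{k<n:\ell_k\le\tfrac12\}.$$
Since $\tau_n$ depends only on $j(n)$, we can write $\tau_n=\sigma_{j(n)}$. Set $\sigma_j=0$ for any value $j$ that is not attained. For $i=1,2$, let $\phi_i(j)=j$ if $\sigma_j=i$, and $\phi_i(j)=j+1$ otherwise.

On the closed convex set $C=\{y\in\ell^2:y_j\ge0,\ \sum y_j\le1\}$, define
$$(T_iy)_k=\Big(\sum_{\phi_i(j)=k}y_j^2\Big)^{1/2}.$$
These are self-mappings of $C$, and they are nonexpansive by the reverse triangle inequality.

Let $y\in C$ and $\eta=\|y-T_1y\|+\|y-T_2y\|$. For each $j$, at least one $\phi_i(j)$ equals $j+1$, so $y_{j+1}\ge y_j-\eta$. Summing $k$ consecutive coordinates gives $1\ge ky_j-k^2\eta$. Therefore
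$$\|y\|^2\le\sup_jy_j\le\frac1k+k\eta\qquad\text{for every }k\geq1.$$
Hence $F=\{0\}$ and the pair is regular.

Let $\{p_j\}$ be the standard basis of $\ell^2$. The exact $n$th step sends $p_{j(n)}$ to $\ell_np_{j(n)}+(1-\ell_n)p_{j(n)+1}$. Thus $x_n=p_{j(n)}$ satisfies (1) with
$$\|e_n\|=\sqrt2\min\{\ell_n,1-\ell_n\}\le2\sqrt2\,\ell_n(1-\ell_n).$$
These errors are summable, but $\|x_n\|=1$ for all $n$. So (i) fails. □

**Corollary 3.2.** For a regular pair, (1) converges strongly to a point of $F$ if either of the following holds:

(a) $\sum\min\{\alpha_n,\beta_n,\gamma_n\}=\infty$;

(b) condition (D) holds and $\limsup\max\{\beta_n,\gamma_n\}<1$.

**Proof.** For (a), use $\ell_n(1-\ell_n)\ge\frac12\min\{\alpha_n,\beta_n,\gamma_n\}$.

Under (b), there is $\rho>0$ with $\ell_n(1),\ell_n(2)\ge\rho$ for large $n$. Each late departure of a path from the value $1$ or $2$ therefore contributes at least $\rho/2$ to its sum. A path with finite sum would be eventually constant, which contradicts (D). □

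**Example 3.3.** The weights of Example 2.4 satisfy Corollary 3.2(a) for every $p>0$ and in every order. They therefore always give convergence in finite dimension. The threshold $p=\frac12$ is an infinite-dimensional effect.

## 4 Applications

Since $\alpha_n$ may vanish, our results cover parallel resolvent methods whose total relaxation approaches or equals $2$.

**Theorem 4.1.** Let $A_1,A_2:H\to2^H$ be maximal monotone operators with a common zero, and let $J_{A_i}=(I+A_i)^{-1}$. Suppose that the weights satisfy (D) together with (a) or (b) of Corollary 2.3, and that $\sum\|e_n\|<\infty$. Then the iteration
$$x_{n+1}=x_n+2\beta_n(J_{A_1}x_n-x_n)+2\gamma_n(J_{A_2}x_n-x_n)+e_n$$
converges weakly to a point of $A_1^{-1}(0)\cap A_2^{-1}(0)$.

**Proof.** The mappings $T_i=2J_{A_i}-I$ are nonexpansive with $F(T_i)=A_i^{-1}(0)$, and the recursion is (1) for this pair. Apply Corollary 2.3. □

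**Theorem 4.2.** Let $C_1,C_2\subset H$ be closed convex sets with nonempty intersection. Under the assumptions of Theorem 4.1 on the weights and errors, the iteration
$$x_{n+1}=x_n+2\beta_n(P_{C_1}x_n-x_n)+2\gamma_n(P_{C_2}x_n-x_n)+e_n$$
converges weakly to a point of $C_1\cap C_2$.

**Proof.** Apply Theorem 4.1 to the normal cone operators of $C_1$ and $C_2$. □
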